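# The Hardness of Pruning Value Trees in Structured Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate structured dynamic programming stores bounds on the value function of a factored Markov decision process in a decision tree or diagram, which it reorders and prunes after each backup. We show that, unless P = NP, no polynomial-time rule for making these choices can compete with the best choices in hindsight. Let $N$ be the input size and $H$ the effective horizon. For every $\varepsilon\in(0,1)$ there is $c>0$ for which it is NP-hard to distinguish two cases: trees of $N$ nodes achieve value ranges of width 3, or every run using trees or read-once diagrams of $2^{N^c}$ nodes leaves a range wider than $3H^{1-\varepsilon}$. This holds for one action with two outcomes per state. The exponent of $H$ is matched by an algorithm. For one action with boundedly many outcomes, a randomized quasipolynomial-time method comes within a factor $11H$ of the best run on trees of a given size. The same guarantee holds for boundedly many actions if an oracle estimates the optimal values of individual states.

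## 1 Introduction

A Markov decision process (MDP) described by state variables has exponentially many states. Structured dynamic programming avoids listing them by performing Bellman backups on decision trees [7] or algebraic decision diagrams (ADDs) [13]. These objects tend to grow from one backup to the next. Boutilier and Dearden [6] therefore proposed labeling leaves with ranges of values and pruning after each backup. Their algorithm, ASVI, and its ADD successor [21] certify their own accuracy, since the ranges contain the true values however the pruning is done.

How narrow the ranges remain depends on what is pruned and how the variables are ordered. In [6], each tree is pruned optimally for its current ordering, following [3], and reordering is left to a heuristic. But a distinction that looks unimportant at one stage may be needed much later. The question behind the method therefore concerns the whole run. If some sequence of reorderings and prunings keeps the trees small and the ranges narrow, can a comparable sequence be found efficiently?

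Results about a single representation do not answer this. Minimizing a tree is NP-hard, even approximately [14, 16, 19], and so is optimizing the ordering of a diagram [4]. However, Ehrenfeucht and Haussler [8] find a tree of size $m^{O(\log S)}$ over $m$ variables whenever a tree of size $S$ fits the data. For one tree, the gap between what exists and what can be found is thus at most quasipolynomial. Other results exhibit MDPs with no compact good policy or value function [1, 18], whereas we assume that a compact run exists. For the related problem of inductive invariants, Feldman and Shoham [9] use polynomially many SAT calls when a small tree invariant satisfies an additional reachability condition.

In this paper we show that, over a whole run, the gap is exponential. Even when small trees give narrow ranges, it is NP-hard to find a run that is allowed exponentially larger representations, arbitrary read-once diagrams in place of trees, and ranges wider by a factor $H^{1-\varepsilon}$. The hard instances have one action, and their values are easy to estimate by simulation. The difficulty lies entirely in choosing what to prune. We also show that the problem changes character at the factor $H$: for one action with boundedly many outcomes, a factor $11H$ is attainable in randomized quasipolynomial time.

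The closest results in form are the theorem of Atserias and Müller that resolution is NP-hard to automate [2], and its analogue for OBDD proofs [15]. Those proof systems may combine any earlier lines. Value iteration keeps a single tree and applies a fixed operator to it, and our reduction is different. It uses dispersers to create a gap, as Umans [22] did, together with a search through few surviving prefixes in the manner of Fortune [10].

Section 2 describes the model. Section 3 defines pruning schedules and states the main theorem. Section 4 proves a lower bound for diagrams, which Section 5 uses in the reduction. Section 6 gives the algorithm, and we conclude with the cases left open.

## 2 MDPs and Structured Representations

A state is an assignment to $m$ Boolean variables. The reward $R$ takes values in $[0,1]$ and is given by a decision tree. Each action is given by an *operator tree*, in the style of [17]. A leaf of this tree lists outcomes with rational probabilities, and an outcome overwrites some variables with constants. The MDP has *branching* $b$ if it has at most $b$ actions and each leaf lists at most $b$ outcomes.

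In our hard instances, the outcomes at each leaf differ in at most one variable. Such an action is also a dynamic Bayesian network of the kind used in [6], with tree-structured conditional probability tables and no arcs between post-action variables. The table of a variable is the operator tree, followed by a test of that variable wherever it is left unchanged.

The discount is $\beta\in(0,1)$, and $H=1/(1-\beta)$. The *input size* $N$ is the length of the input plus $\lceil H\rceil$. The Bellman backup is

$$(BV)(x)=R(x)+\beta\max_a\sum_{x'}Pr(x,a,x')\,V(x').$$

It is monotone, satisfies $B(V+\alpha)=BV+\beta\alpha$ for constants $\alpha$, and has a unique fixed point $V^*$, with values in $[0,H]$. If $U\ge BU$ then $U\ge V^*$, and if $L\le BL$ then $L\le V^*$. We write $\|\cdot\|$ for the supremum norm.

If $V$ is a tree with $s$ nodes, a tree for $BV$ can be built in time $(Ns)^{O(b^2)}$. One tests the reward tree, the operator trees, and one restricted copy of $V$ for each outcome. With bounded branching, the cost of an iteration is therefore polynomial in the size of the pruned tree.

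A *read-once diagram* is a rooted acyclic graph whose internal nodes test variables, with no variable tested twice on any path. Different paths may use different orders. Decision trees are read-once diagrams, and so are ADDs under any ordering. Size always means the number of nodes.

## 3 Approximate Value Trees and Pruning Schedules

A *schedule* is a sequence of ranged functions $(L_t,U_t)$, each represented by a read-once diagram with a range at every sink, such that

$$L_0=0,\qquad U_0=H,\qquad L_{t+1}\le BL_t,\qquad U_{t+1}\ge BU_t. \tag{1}$$

Thus $L_t\le V^*\le U_t$ throughout. The *size* of a schedule is the size of its largest diagram. Its *span* is the final value of $\|U_t-L_t\|$.

Every run of ASVI, with any reordering and pruning, gives a schedule. The ranges in [6] enclose finite-horizon values. Starting the upper function at $H$ merely adds the allowance $\beta^tH$ for rewards not yet counted. Definition (1) also permits merging sinks of an ADD and changing its ordering between iterations. It does not charge for the backups themselves, which only strengthens a lower bound.

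One kind of run will suffice for our positive statements. Fix a tree $T$. After each backup, reorder the resulting tree so that $T$ sits on top, and prune everything below the leaves of $T$. Each leaf then receives the minimum of $BL_t$ and the maximum of $BU_t$ over its region. We call this *running ASVI on $T$*.

**Prop. 1** *Let $L\le BL$ and $U\ge BU$ be constant on the leaves of $T$. After $t$ iterations, ASVI on $T$ has span at most $\|U-L\|+2\beta^tH$.*

*Proof.* We claim that $U_t\le U+\beta^tH$. This holds for $t=0$ because $U\ge V^*\ge0$. If it holds for $t$, then $BU_t\le U+\beta^{t+1}H$. The right side is constant on leaves, so taking maxima over leaves preserves the inequality. Symmetrically, $L_t\ge L-\beta^tH$. ∎

Our main result is the following.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are a constant $c>0$ and a deterministic polynomial-time map from 3-CNF formulas $\varphi$ to MDPs with the following properties. The MDP has one action, at most two outcomes per state, rewards in $\{0,1\}$, and $0\le V^*\le2$. If $N$ is its input size, then:*

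*(a) if $\varphi$ is satisfiable, ASVI on some tree of size at most $N$ reaches span at most $3$ in $\lceil H\ln(2H)\rceil$ iterations;*

*(b) if $\varphi$ is unsatisfiable, every schedule of size at most $2^{N^c}$, of any length, has span greater than $3H^{1-\varepsilon}$.*

The MDP repeatedly performs a random trial that rarely succeeds. One explanation for its rarity is a counting argument, which is always valid but which small diagrams cannot express. A satisfying assignment provides a second explanation, which a small tree can express. We begin with the counting argument.

## 4 A Lower Bound for Read-Once Diagrams

Let $q\ge512$ be a power of two, and put $M=q^8$ and $K=q^7$. A matrix $y\in\{0,1\}^{M\times M}$ *touches* an element $u\in[M]$ if row $u$ or column $u$ contains a 1. It is *dense* if it touches at least $M/2$ elements.

Let $X\subseteq[M]$ contain each element independently with probability $1/q$, so that its expected size is $K$. Let $y(X)$ be the indicator matrix of $X\times X$. This matrix is almost never dense, but a small diagram can almost never certify that fact. The proof groups computation paths by their cut points, a technique used by Borodin, Razborov and Smolensky [5].

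**Prop. 2** *If a read-once diagram of size at most $2^q$ accepts no dense matrix, then it accepts $y(X)$ with probability at most $2^{-q}$.*

*Proof.* We may assume that the diagram accepts something, and merge its accepting sinks.

First we make every root-to-sink path test every variable. For an internal node $v$, let $A(v)$ be the set of variables tested before $v$ on some path from the root. For a sink, let $A(v)$ contain all variables. On each edge from $v$ to $v'$, insert redundant tests of the variables of $A(v')$ that are neither in $A(v)$ nor tested at $v$. Every path to $v'$ now tests exactly $A(v')$, once each. The new diagram computes the same function and has size at most $3M^22^q\le e^q$.

Suppose $y(X)$ is accepted and $|X|\le2K$. Its path follows $|X|^2\le4q^{14}$ edges labeled 1. Cut the path into $k=4q^5$ consecutive segments, possibly empty, each with at most $q^9$ such edges. Call the sequence of cut nodes the *trace* of $X$. There are at most $e^{qk}=e^{4q^6}$ traces.

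Fix a trace that occurs, and let $\mathcal X$ be the family of sets having it. A segment *touches* $u$ if it reads a 1 in row or column $u$. We build a set $W\subseteq[M]$, initially empty, with all $k$ segment positions initially unused. Repeat the following while possible:

- Choose an unused position and a member of $\mathcal X$ whose segment in that position touches at least $q^4$ elements outside $W$.
- Select that segment, mark the position used, and add the elements it touches to $W$.

When this stops, fill the unused positions with the segments of any member of $\mathcal X$. The segments fit together because their cut nodes agree, and they form a path to the accepting sink. This path tests each variable once, so some matrix follows it. That matrix touches all of $W$ and is not dense. Hence $|W|<M/2$, and fewer than $q^4/2$ positions were used.

Now take any $X\in\mathcal X$. Each pair in $(X\setminus W)^2$ is read as a 1 in one of its segments. A segment in a used position contains at most $q^9$ such pairs. A segment in an unused position touches fewer than $q^4$ elements outside $W$, so it contains at most $q^8$ such pairs. Therefore

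$$|X\setminus W|^2\le \frac{q^4}{2}\,q^9+4q^5q^8=\frac92\,q^{13}<\frac{K^2}{16}.$$

So every $X\in\mathcal X$ satisfies $|X\setminus W|<K/4$.

The set $W$ depends only on the trace. For random $X$, the quantity $|X\setminus W|$ is binomial with mean at least $K/2$. By Chernoff's bound it is below $K/4$ with probability at most $e^{-K/16}$. Likewise, $|X|>2K$ has probability at most $e^{-K/3}$. Summing over traces, the acceptance probability is at most

$$e^{-q^7/3}+e^{4q^6-q^7/16}\le2^{-q}. \qquad ∎$$

## 5 The Hardness of Choosing a Schedule

### 5.1 The Process and its Properties

We use one published construction. Guruswami, Umans and Vadhan [11] give, for all $\kappa\le n$, a polynomial-time computable extractor with $n$ input bits, a seed of $O(\log n)$ bits and at least $\kappa/2$ output bits. On any source of min-entropy at least $\kappa$ and a uniform seed, its output is within statistical distance $1/4$ of uniform. The constant in the seed length is absolute, so there are at most $n^{c_0}$ seeds, with $c_0$ independent of $\kappa$.

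Let $\varphi$ have $n$ variables and no repeated clauses. By adding unused variables we may assume that $n$ exceeds any constant we need. Let $q$ be the least power of two with $q\ge2n^{c_0+1}$, and let $M=q^8$. Taking $\kappa=2\log_2M$ and truncating the output gives a function $E(w,\sigma)\in[M]$ with this property:

> (∗) If $F\subseteq[M]$ and $|F|\le M/2$, then fewer than $M^2$ strings $w\in\{0,1\}^n$ satisfy $E(w,\sigma)\in F$ for every seed $\sigma$.

Indeed, the uniform distribution on $M^2$ such strings would have min-entropy $\kappa$, while its output would be at distance at least $1/2$ from uniform.

The state consists of a *streak* $j\in\{0,\dots,n\}$, a program counter, and the following work variables:

- an $M\times M$ matrix $y$;
- a binary number $w=w_0w_1\cdots w_n$, with $w_0$ most significant;
- a tally modulo $2M$;
- scratch bits for evaluating circuits.

Let $s_j$ be the state with streak $j$ and everything else zero. While $j<n$, the process runs the program in Figure 1. Its loops are unrolled, and every elementary instruction takes one transition and advances the program counter. A trial thus takes a fixed number $\ell$ of transitions, polynomial in $n$.

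---

1. For each $u\in[M]$: set $y_{uu}$ to 1 with probability $1/q$, and to 0 otherwise.
2. For each $u\ne v$: set $y_{uv}$ to $y_{uu}\wedge y_{vv}$. The end of this step is the *checkpoint*.
3. For each $u\in[M]$: if $y$ touches $u$, add one to the tally.
4. Repeat the following *sweep* $3nM^2$ times.
   - (a) For $i=1,\dots,n$ and each seed $\sigma$: evaluate a circuit for $E(w_1\cdots w_i0^{n-i},\sigma)$ on inputs $w_1,\dots,w_i$, writing one gate to scratch per transition. Then perform a *lookup*: if $w_0=0$ and $y$ touches the element named by the output gates, set $w_{i+1},\dots,w_n$ to 1.
   - (b) For each clause of $\varphi$: if $w_0=0$ and $w_1\cdots w_n$ falsifies the clause, add one to $w$.
5. If $w_0=1$ and the tally is at least $M/2$, *accept* and move to $s_{j+1}$. Otherwise *reject* and move to $s_0$.

**Figure 1:** One Trial

---

States with streak $n$ have reward 1 and move to $s_0$. All other states have reward 0. States containing an unused binary code for the streak or the program counter also move to $s_0$.

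The operator tree tests the streak and the program counter, and then makes the tests of the current instruction. A lookup reads $\log_2M$ address bits and scans a row and a column. An increment scans for the last zero. All instructions therefore have trees of polynomial size. Only Step 1 is random, in one variable at a time.

Finally, put $H=n^{c_1}$, where the integer $c_1$ depends on $\varepsilon$ and is fixed in Section 5.3. For large $n$ we have $H\le2^n$.

**Prop. 3** *For every $\varphi$, we have $V^*(s_0)\le1$ and $V^*\le2$.*

*Proof.* A trial started at $s_j$ accepts only if $|X|\ge M/2$, where $X$ is the set sampled in Step 1. By Markov's inequality this has probability at most $2/q\le1/2$. Starting from $s_0$, a reward at time $t$ requires being at $s_0$ at time $t-n\ell$ and then accepting $n$ trials in a row. Hence $V^*(s_0)\le H2^{-n}\le1$. From any state, at most one reward is collected before reaching $s_0$. ∎

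**Prop. 4** *Suppose $\varphi$ is unsatisfiable. A trial accepts if it is at the checkpoint with $y$ dense and all other work variables zero.*

*Proof.* The tally reaches at least $M/2$, so it remains to show that $w_0$ becomes 1.

Call a prefix $p\in\{0,1\}^i$, with $i\ge1$, *dead* if $y$ touches $E(p0^{n-i},\sigma)$ for some $\sigma$. All other prefixes, including the empty one, are *live*. Applying (∗) to the untouched elements shows that fewer than $M^2$ prefixes of each length are live.

Partition $\{0,1\}^n$ into blocks by grouping strings with the same shortest dead prefix. A string with no dead prefix forms its own block. Every block is an interval. A shortest dead prefix extends a live prefix by one bit, so there are at most $2nM^2+M^2\le3nM^2$ blocks.

Consider a sweep that begins with $w_0=0$. Step 4(a) moves $w$ to the last string of its block. That string falsifies a clause, so Step 4(b) increments $w$ at least once. Thus each sweep leaves a block behind, and $w$ never decreases. After $3nM^2$ sweeps, $w_0=1$. ∎

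### 5.2 Satisfiable Formulas

Let $z$ satisfy $\varphi$, and regard it as a number with leading bit $z_0=0$. Put

$$Z=\{E(z_1\cdots z_i0^{n-i},\sigma):\ 1\le i\le n,\ \sigma\text{ a seed}\}.$$

Then $|Z|\le q/2$. Call a state within a trial *safe* if the following hold.

1. The matrix $y$ touches no element of $Z$.
2. We have $w\le z$.
3. If the program counter is inside a circuit evaluation for prefix length $i$, or at its lookup, and $w_1\cdots w_i=z_1\cdots z_i$, then the gates already written in this evaluation hold their correct values.

For each value of the program counter, safety is decided by a tree consisting of one path with leaves attached. The tree first checks that the rows and columns indexed by $Z$ are zero. It then compares $w$ with $z$ from the most significant bit, stopping at the first difference. When condition 3 applies, it checks the written gates just after finding that $w$ and $z$ agree through position $i$.

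Steps 2–4 take safe states to safe states:

- Step 2 writes zeros in every row and column whose diagonal entry is zero. Step 3 changes only the tally.
- A gate instruction leaves $w$ unchanged and computes a correct value from correct inputs.
- At a lookup where the length-$i$ prefixes of $w$ and $z$ agree, the address lies in $Z$. It is untouched, so $w$ does not change.
- At a lookup where these prefixes differ, the prefix of $w$ is smaller. Changing the suffix leaves $w<z$.
- If $w$ falsifies a clause, then $w\ne z$, so $w+1\le z$.

A trial that reaches Step 5 in a safe state has $w_0=0$, and rejects.

Define $f$ on states within a trial as follows. On unsafe states, $f=1$. On safe states, $f=d/q$, where $d$ is the number of elements of $Z$ whose sampling instruction is still to come. The program counter determines $d$. We have $0\le f\le1$, and $f(s_j)\le1/2$ for $j<n$.

No transition in Steps 1–4 increases $f$ in expectation. This is immediate at unsafe states. At safe states, $f$ changes only when an element of $Z$ is sampled, and then its new expectation is at most $1/q+(d-1)/q=d/q$.

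Now define

$$U=\begin{cases}1+2^{\,j+1-n}f&\text{within a trial with streak }j<n,\\ 2&\text{if the streak is }n,\\ 1&\text{on the remaining states, which have unused codes.}\end{cases}$$

Then $1\le U\le2$, and $U(s_j)\le1+2^{j-n}$ for $0\le j\le n$. In particular,

$$\beta U(s_0)\le(1-1/H)(1+1/H)\le1. \tag{2}$$

We check that $U\ge BU$ at every state. In Steps 1–4 the reward is zero and $U$ does not increase in expectation. At a safe state in Step 5, at streak $n$, and at unused codes, the next state is $s_0$, so (2) suffices. At an unsafe state in Step 5 we have $U=1+2^{j+1-n}$, which is at least both $U(s_{j+1})$ and $U(s_0)$.

The function $U$ is represented by a tree $T$ that tests the streak, the program counter and safety. Its size is bounded by a polynomial in $n$ that does not depend on $c_1$. For large $c_1$ it is therefore at most $H\le N$. Prop. 1 with $L=0$ gives span at most $2+2\beta^tH$, which is at most 3 once $t\ge H\ln(2H)$. This proves Theorem 1(a).

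### 5.3 Unsatisfiable Formulas

Let $\varphi$ be unsatisfiable, and consider any schedule of size at most $2^n\le2^q$. Put $U_t=H$ for $t<0$. Then $U_t\ge BU_{t-1}$ and $U_t\ge0$ at every index up to the end of the schedule.

Let the checkpoint occur $\ell_1$ transitions into a trial, and put $\ell_2=\ell-\ell_1$. Fix $j<n$. Write $x_j(y)$ for the checkpoint state with streak $j$, matrix $y$, and all other work variables zero. If $y$ is dense, Prop. 4 shows that this state leads to $s_{j+1}$ in $\ell_2$ transitions. Hence

$$U_{t-\ell_1}(x_j(y))\ge\theta:=\beta^{\ell_2}U_{t-\ell}(s_{j+1})\qquad\text{for every dense }y.$$

The set $\{y:U_{t-\ell_1}(x_j(y))<\theta\}$ thus contains no dense matrix. It is recognized by a read-once diagram of size at most $2^q$, obtained by fixing the other variables and relabeling the sinks. By Prop. 2, it contains $y(X)$ with probability at most $2^{-q}\le2^{-n}$. From $s_j$, the process reaches $x_j(y(X))$ after $\ell_1$ transitions. Consequently

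$$U_t(s_j)\ge(1-2^{-n})\,\beta^{\ell}\,U_{t-\ell}(s_{j+1}). \tag{3}$$

In other words, the upper bound must treat almost every trial as a success.

Apply (3) for $j=0,\dots,n-1$, and use $1-2^{-n}\ge\beta$ and $U_t(s_n)\ge1+\beta U_{t-1}(s_0)$. With $G=n(\ell+1)+1$ and $\rho=\beta^G$, we obtain

$$U_t(s_0)\ge\rho\,\bigl(1+U_{t-n\ell-1}(s_0)\bigr).$$

For $t\le0$ we have $U_t(s_0)=H\ge\rho/(1-\rho)$. By induction, for every $t$,

$$U_t(s_0)\ge\frac{\rho}{1-\rho}\ge\frac HG-1,$$

where the last step uses $1-\rho\le G/H$. On the other hand, $L_t(s_0)\le V^*(s_0)\le1$ by Prop. 3. The span is therefore at least $H/G-2$.

The quantity $G$ is bounded by a polynomial in $n$ that does not depend on $c_1$. Choose $c_1$ large enough for Section 5.2 and for $H^\varepsilon>5G$. Then $H/G-2>3H^{1-\varepsilon}$. Finally, $N$ is polynomial in $n$, so $N^c\le n$ for some $c>0$. This proves Theorem 1(b). ∎

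### 5.4 Consequences

Call an algorithm a *pruning rule* if it outputs a schedule on every input. It may inspect the whole MDP, simulate it, and revise its earlier choices.

**Prop. 5** *Fix $\varepsilon\in(0,1)$. Suppose a pruning rule, given $S$ and $\delta$, returns a schedule of span at most $H^{1-\varepsilon}\delta$ whenever ASVI on some tree of size $S$ reaches span $\delta$. If the rule runs in time polynomial in $N+S$, then P = NP. If it runs in quasipolynomial time, then every problem in NP has a quasipolynomial-time algorithm.*

*Proof.* Run the rule on the MDP of Theorem 1, with $S=N$ and $\delta=3$. For large $N$ its output has size at most $2^{N^c}$. The span is then at most $3H^{1-\varepsilon}$ exactly when $\varphi$ is satisfiable. ∎

For bounds on a reachability probability, the same construction gives a nearly total gap. Here an upper bound is computed from a function $U_0$ that dominates the indicator of the target, using undiscounted steps $U_{t+1}(x)\ge\sum_{x'}Pr(x,x')U_t(x')$.

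**Prop. 6** *From a 3-CNF formula on $n$ variables, with $n$ sufficiently large, one can construct in polynomial time a factored Markov chain, a start state, a target and a polynomial deadline with the following property. If the formula is satisfiable, trees of polynomial size bound the probability of reaching the target by $2^{-n}$. If it is not, read-once diagrams of size $2^n$ give no bound below $1-n2^{-n}$.*

*Proof.* Start at $s_0$ and use the deadline $n\ell$. Make the states with streak $n$ an absorbing target, and send rejections and unused codes to absorbing failure states. In the satisfiable case, take the function that equals $2^{j+1-n}f$ within trials, 1 on the target and 0 elsewhere. By the checks in Section 5.2 it never increases in expectation, and it is at most $2^{-n}$ at $s_0$. In the unsatisfiable case, (3) holds with $\beta=1$ and gives $U_{n\ell}(s_0)\ge(1-2^{-n})^n\ge1-n2^{-n}$. ∎

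## 6 Pruning Within a Factor of the Horizon

We now show that a factor of order $H$ can be achieved. The algorithm learns a tree with small Bellman residual and then runs ASVI on it.

### 6.1 Learning a Value Tree from Counterexamples

We adapt the demotion method for decision lists [12], and Simon's learning of bounded-rank trees [20], to approximate real values.

A *cube* is a conjunction of literals. An ordering $\lambda_1,\dots,\lambda_{2m}$ of all literals splits a cube $C$ into the *cells*

$$C\wedge\neg\lambda_1\wedge\cdots\wedge\neg\lambda_{k-1}\wedge\lambda_k.$$

The nonempty cells are the leaves of a decision tree on $C$. A function has *rank 0* on $C$ if it is constant there. It has *rank $r$* on $C$ if, for some ordering, it has rank $r-1$ on every nonempty cell. This property passes to subcubes, and constant functions have every rank.

As in [8], a tree with fewer than $2^{r+1}$ leaves has rank $r$. To see this, follow the child with more leaves from the root. List the literals leading off this path, and then the remaining literals. Each subtree off the path has fewer than $2^r$ leaves, and the remaining cells lie in the last leaf of the path.

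Fix a target function $h^*$ and $\delta>0$. A *counterexample* to a hypothesis $h$ is a pair $(x,g)$ with

$$|g-h^*(x)|\le\delta\qquad\text{and}\qquad|g-h(x)|>2\delta.$$

The learner is shown in Figure 2.

---

**Rank 0.** Predict 0. On the first counterexample $(x,g)$, switch to the constant $g$. On the second, fail.

**Rank $r>0$.** Give every literal level 1, and repeat:

1. Order the literals by increasing level, breaking ties in a fixed way.
2. Start a new learner of rank $r-1$ on each nonempty cell. Predict using these learners, and pass each counterexample to the learner whose cell contains it.
3. When one of them fails, raise the level of its literal by one. If this is raise number $2m^2$, fail.

**Figure 2:** The Learner of Rank $r$ on a Cube $C$

---

**Prop. 7** *The hypotheses of the learner are trees with at most $(2m)^r$ leaves, and it receives at most $2(4m^3)^r$ counterexamples. If $h^*$ has rank $r$ on $C$, it never fails.*

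*Proof.* There are at most $2m^2$ rounds, each with at most $2m$ learners of rank $r-1$. Both bounds follow by induction.

We prove the last claim by induction as well. If $h^*$ is constant on $C$, any two labels differ by at most $2\delta$, so there is no second counterexample.

For $r>0$, let $\lambda_1,\dots,\lambda_{2m}$ be an ordering that witnesses the rank. We claim that the level of $\lambda_k$ never exceeds $k$. Suppose this has held so far and $\lambda_k$ is at level $k$. Then $\lambda_1,\dots,\lambda_{k-1}$ have smaller levels and precede it. Its current cell therefore lies within its cell in the witnessing ordering, so $h^*$ has rank $r-1$ there. Its learner does not fail, and its level is not raised. The total number of raises is thus at most $\sum_{k\le2m}(k-1)<2m^2$. ∎

### 6.2 The Algorithm and its Error Bound

**Theorem 2** *Let an MDP of branching $b$, an integer $S\ge2$ and a rational $\delta>0$ be given. Suppose $V^*$ varies by at most $\delta$ on each leaf of some unknown tree of size at most $S$. This holds, in particular, if some schedule of trees has size $S$ and span $\delta$. Then a run of ASVI with span at most $11H\delta$ can be computed in time $N^{O(b^2\log S)}$:*

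*(a) deterministically, given an oracle that returns $V^*(x)$ to within $\delta/2$ for any state $x$;*

*(b) with probability at least $2/3$ and no oracle, if the MDP has one action.*

*Proof.* We may assume $\delta<1$, since the initial range has span $H$.

(a) Label each leaf of the unknown tree with the midpoint of the values of $V^*$ on it. This gives a function $h^*$ of rank $r=\lfloor\log_2S\rfloor$ with $\|h^*-V^*\|\le\delta/2$. Every oracle answer is within $\delta$ of $h^*$.

Run the learner of rank $r$ on the whole state space. For each hypothesis $h$, build a tree for $Bh-h$, and stop if $\|Bh-h\|\le5\delta$. Otherwise choose a state $x$ where this bound fails. Since $BV^*=V^*$,

$$5\delta<|Bh(x)-h(x)|\le|h(x)-V^*(x)|+\max_{x'}|h(x')-V^*(x')|,$$

where $x'$ ranges over the at most $b^2$ successors of $x$. So $h$ differs from $V^*$ by more than $5\delta/2$ at $x$ or at a successor. There, the oracle's answer differs from $h$ by more than $2\delta$. Querying all these states therefore yields a counterexample.

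By Prop. 7, the loop stops after $N^{O(\log S)}$ rounds, with a tree $h$ of size $N^{O(\log S)}$. The functions $U=h+5H\delta$ and $L=h-5H\delta$ satisfy $U\ge BU$ and $L\le BL$. Run ASVI on the tree of $h$ for $\lceil H\ln(2/\delta)\rceil$ iterations. By Prop. 1 the span is at most $10H\delta+H\delta$. Each backup takes time $N^{O(b^2\log S)}$, which gives the stated bound.

(b) Put $\delta_k=2^k\delta$, and let $J\ge0$ be least with $10\delta_J\ge1$. We run phases $k=J,J-1,\dots,0$. Phase $k$ starts with a tree $\bar h$ satisfying $\|B\bar h-\bar h\|\le10\delta_k$. Initially, $\bar h=0$ suffices.

With one action,

$$V^*(x)=\bar h(x)+\mathbb E\Bigl[\sum_{t\ge0}\beta^t(B\bar h-\bar h)(x_t)\ \Big|\ x_0=x\Bigr].$$

The sum has absolute value at most $10H\delta_k$. Truncating it after $\lceil H\ln(40H)\rceil$ terms changes it by at most $\delta_k/4$. By Hoeffding's inequality, $O(H^2\log(1/\eta))$ simulated trajectories estimate $V^*(x)$ to within $\delta_k/2$, except with probability $\eta$.

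The hypothesis of the theorem also holds with $\delta_k$ in place of $\delta$. Using these estimates as the oracle, the loop of part (a) returns a tree with residual at most $5\delta_k$, which is what the next phase requires. After phase 0 we finish as in (a).

There are $O(1+\log(1/\delta))$ phases and $N^{O(\log S)}$ queries in all. Taking $\eta$ to be a small constant divided by this bound makes all answers accurate with probability at least $2/3$. ∎

## 7 Concluding Remarks

For policy evaluation with bounded branching, Theorems 1 and 2 determine the cost of not knowing how to prune, up to a factor $H^\varepsilon$. Ranges $11H$ times wider than those of the best run on small trees can be found in randomized quasipolynomial time. Achieving a factor $H^{1-\varepsilon}$ is NP-hard, even with exponentially more space and even with decision diagrams. Unless P = NP, no improvement to the pruning and reordering heuristics of [6, 21] can have such a guarantee in polynomial time.

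The results have two limits. First, the lower bound concerns methods that keep their bounds in trees or read-once diagrams. It does not cover additive representations, such as sums of trees, and it does not say that the values themselves are hard to estimate. Second, with several actions our algorithm needs an oracle for optimal values. We do not know whether that oracle can be removed in quasipolynomial time when a small and accurate run of ASVI exists.

## References

[1] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. In *Advances in Neural Information Processing Systems 15*, 2002.

[2] A. Atserias and M. Müller. Automating resolution is NP-hard. *Journal of the ACM*, 67(5), 2020.

[3] M. Bohanec and I. Bratko. Trading accuracy for simplicity in decision trees. *Machine Learning*, 15:223–250, 1994.

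[4] B. Bollig and I. Wegener. Improving the variable ordering of OBDDs is NP-complete. *IEEE Transactions on Computers*, 45:993–1002, 1996.

[5] A. Borodin, A. Razborov, and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity*, 3:1–18, 1993.

[6] C. Boutilier and R. Dearden. Approximating value trees in structured dynamic programming. In *Proceedings of the Thirteenth International Conference on Machine Learning*, 1996.

[7] C. Boutilier, R. Dearden, and M. Goldszmidt. Exploiting structure in policy construction. In *Proceedings of the Fourteenth International Joint Conference on Artificial Intelligence*, pages 1104–1111, 1995.

[8] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82:231–246, 1989.

[9] Y. M. Y. Feldman and S. Shoham. Invariant inference with provable complexity from the monotone theory. arXiv:2208.07451, 2022.

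[10] S. Fortune. A note on sparse complete sets. *SIAM Journal on Computing*, 8:431–433, 1979.

[11] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[12] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[13] J. Hoey, R. St-Aubin, A. Hu, and C. Boutilier. SPUDD: Stochastic planning using decision diagrams. In *Proceedings of the Fifteenth Conference on Uncertainty in Artificial Intelligence*, 1999.

[14] L. Hyafil and R. L. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5:15–17, 1976.

[15] D. Itsykson and A. Riazanov. Automating OBDD proofs is NP-hard. In *Mathematical Foundations of Computer Science*, 2022.

[16] C. Koch, C. Strassle, and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*, 2023.

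[17] N. Kushmerick, S. Hanks, and D. Weld. An algorithm for probabilistic planning. *Artificial Intelligence*, 76:239–286, 1995.

[18] P. Liberatore. On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research*, 21:551–577, 2004.

[19] D. Sieling. Minimization of decision trees is hard to approximate. *Journal of Computer and System Sciences*, 74:394–403, 2008.

[20] H. U. Simon. Learning decision lists and trees with equivalence-queries. In *Proceedings of the Second European Conference on Computational Learning Theory*, 1995.

[21] R. St-Aubin, J. Hoey, and C. Boutilier. APRICODD: Approximate policy construction using decision diagrams. In *Advances in Neural Information Processing Systems 13*, 2000.

[22] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 1999.
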